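\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Lovd}{\mathcal{L}_{\rm ovd}}
\newcommand{\Id}{\mathrm{I}_d}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A short proof of the consistency of extended Adaptive Langevin dynamics by Gaussian integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mini-batching makes Langevin samplers cheaper, at the price of an extra noise whose covariance is unknown and depends on the parameter being sampled. Sekkat and Stoltz proved that their extended Adaptive Langevin dynamics still preserves the posterior distribution when the total noise covariance lies in the span of the basis functions used for the friction. We prove this theorem in a few lines from the Gaussian integration by parts formula. On average, noise, friction and feedback all act through the Hessian in the momenta, and their coefficients add up to zero. The same computation gives the bound on the bias by a projection error when the covariance is not in the span. For observables of the parameter and momentum, a short energy estimate then replaces the hypocoercive resolvent bound in the prefactor by an explicit constant.
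\end{abstract}

\section{Introduction}

Sampling a Bayesian posterior distribution~$\pi$ on~$\R^d$ with Langevin dynamics requires the gradient of~$\log\pi$ at every step. For large data sets, this gradient is usually estimated from a random mini-batch; see~\cite{WT}. The estimator has covariance~$\varepsilon(n)\Sigma(\theta)$, where~$\varepsilon(n)$ is a scalar determined by the batch size~$n$. With a time step~$\Delta t$, its leading effect is to change the diffusion matrix~$\Gamma$ acting on the momenta into
\begin{equation}
\label{eq:A}
A(\theta)=\Gamma+\alpha\Sigma(\theta),\qquad \alpha=\frac{\varepsilon(n)\Delta t}{2}.
\end{equation}
A fixed friction~$\Gamma$ no longer balances this noise, and the sampled distribution is biased.

Adaptive Langevin dynamics (AdL) restores the balance for constant~$\Sigma$ by letting a Nos\'e--Hoover feedback drive the friction; see~\cite{JL,Ding}. Sekkat and Stoltz~\cite{SS} proposed an extended version (eAdL), in which the friction is a combination of prescribed functions of~$\theta$. The theorem of their paper, stated in its Section~4.1, says that eAdL has an explicit invariant probability measure with marginal~$\pi$ whenever~$A$ is itself such a combination. When it is not, they bound the leading term of the bias by a multiple of
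\begin{equation}
\label{eq:projection}
\varepsilon(n)\Delta t\,\min_{S\in\mathscr S}\|\Sigma-S\|_{L^2(\pi)},
\end{equation}
where~$\mathscr S$ is the space of matrix fields to which the friction can adapt.

The only proof of this theorem that we know of is the original one, which follows~\cite{LSS} and splits the generator into symmetric and antisymmetric operators. For AdL, one can also substitute the candidate density in the Fokker--Planck equation (see~\cite{JL,Ding,LS}, and~\cite{Hoover} for the deterministic case), or use the general construction of~\cite{MCF}. The prefactor of~\eqref{eq:projection} comes from a resolvent bound. In~\cite{SS}, this bound is taken from hypocoercivity theory for Langevin dynamics and scalar AdL, and is assumed in the other cases.

Our proof uses one formula, often called Stein's identity (see~\cite{Stein}): if~$X$ is a real Gaussian variable with mean~$b$ and variance~$1/\eta$, and~$g$ is smooth with compact support, then
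\begin{equation}
\label{eq:stein}
\E[g'(X)]=\eta\,\E[(X-b)g(X)],
\end{equation}
as one integration by parts shows. We use it to remove the momenta from the coefficients of the generator. The noise, friction and feedback terms then become contractions of the same Hessian with the matrices~$A$, $-\xi$ and~$\xi-B$, where~$\xi$ is the friction and~$B$ its mean. Their sum is~$A-B$. Taking~$B=A$ gives the theorem, and taking for~$B$ the projection of~$A$ gives~\eqref{eq:projection}. No result of~\cite{SS} is used.

Section~\ref{sec:eAdL} contains the complete proof of the theorem and a comparison with earlier arguments. Section~\ref{sec:bias}, which is not needed for the theorem, treats the bias. Section~\ref{sec:discussion} describes the limits of these results.

\section{Extended Adaptive Langevin dynamics}
\label{sec:eAdL}

We recall the dynamics in Section~\ref{sec:presentation}, prove the theorem in Section~\ref{sec:invariant}, and explain in Section~\ref{sec:comparison} which steps of the earlier proofs are avoided.

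\subsection{Presentation of the dynamics}
\label{sec:presentation}

Let~$\pi$ be a positive probability density on~$\R^d$, with~$\log\pi$ locally Lipschitz. Let~$f_0,\dots,f_K$ be real functions on~$\R^d$ and~$A$ a field of symmetric nonnegative matrices, all Borel and locally integrable. In particular, the~$f_k$ may be indicator functions. Given~$\eta_0,\dots,\eta_K>0$, eAdL evolves~$\theta,p\in\R^d$ and~$\xi_0,\dots,\xi_K\in\R^{d\times d}$ according to
\begin{equation}
\label{eq:eAdL}
\left\{\begin{aligned}
d\theta_t&=p_t\,dt,\\
dp_t&=\nabla\log\pi(\theta_t)\,dt-\xi_t(\theta_t)p_t\,dt+\sqrt2\,A(\theta_t)^{1/2}\,dW_t,\\
d\xi_{k,t}&=\frac{f_k(\theta_t)}{\eta_k}\left(p_tp_t^T-\Id\right)dt,\qquad 0\leq k\leq K,
\end{aligned}\right.
\end{equation}
where~$W_t$ is a standard Brownian motion and the friction is~$\xi(\theta)=\sum_k f_k(\theta)\xi_k$. With the notation~$M:N=\sum_{i,j}M_{i,j}N_{i,j}$, the generator is
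\begin{equation}
\label{eq:generator}
\begin{aligned}
\cL\varphi={}&\underbrace{p\cdot\nabla_\theta\varphi+\nabla\log\pi\cdot\nabla_p\varphi}_{\text{transport}}
+\underbrace{A:\nabla_p^2\varphi}_{\text{noise}}
-\underbrace{(\xi(\theta)p)\cdot\nabla_p\varphi}_{\text{friction}}\\
&+\underbrace{\sum_{k=0}^K\frac{f_k}{\eta_k}\,(pp^T-\Id):\nabla_{\xi_k}\varphi}_{\text{feedback}}.
\end{aligned}
\end{equation}
Test functions are smooth and compactly supported. As in Section~2.1 of~\cite{SS}, a probability measure~$\nu$ is called invariant if~$\int\cL\varphi\,d\nu=0$ for every test function~$\varphi$.

\subsection{Invariant probability measure}
\label{sec:invariant}

Given matrices~$B_0,\dots,B_K$, set~$B(\theta)=\sum_kf_k(\theta)B_k$. Denote by~$\nu_B$ the product measure under which~$\theta$ has law~$\pi$, the momentum~$p$ has the standard Gaussian law~$\tau$, and the entries~$[\xi_k]_{i,j}$ are independent Gaussian variables with means~$[B_k]_{i,j}$ and variances~$1/\eta_k$.

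\begin{assumption}
\label{ass:span}
There are symmetric matrices~$A_0,\dots,A_K$ such that~$A=\sum_kf_kA_k$.
\end{assumption}

\begin{theorem}
\label{thm:main}
For all matrices~$B_0,\dots,B_K$ and every test function~$\varphi$,
\begin{equation}
\label{eq:identity}
\int\cL\varphi\,d\nu_B=\int(A-B):\nabla_p^2\varphi\,d\nu_B.
\end{equation}
In particular, under Assumption~\ref{ass:span}, the probability measure~$\nu_B$ with~$B_k=A_k$ is invariant for~\eqref{eq:eAdL}.
\end{theorem}

The last sentence is the theorem of Sekkat and Stoltz, who denote this measure by~$\nu_K$. Their Lemma~1 on AdL is the case~$K=0$, $f_0=1$.

\begin{proof}
Fix~$\theta$, and let~$\E$ be the expectation over the Gaussian variables~$(p,\xi_0,\dots,\xi_K)$. By independence, \eqref{eq:stein} applies to each of their coordinates. In the momenta, it gives
\begin{equation}
\label{eq:rules}
\E[p_jg]=\E[\partial_{p_j}g],
\qquad
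\E[(p_ip_j-\delta_{i,j})g]=\E[p_j\partial_{p_i}g]=\E[\partial_{p_i}\partial_{p_j}g].
\end{equation}
For the friction term, the first rule yields
\[
\E\left[(\xi(\theta)p)\cdot\nabla_p\varphi\right]=\E\left[\xi(\theta):\nabla_p^2\varphi\right].
\]
For the feedback term, the second rule, followed by~\eqref{eq:stein} in the variable~$[\xi_k]_{i,j}$, yields
\[
\frac1{\eta_k}\E\left[(pp^T-\Id):\nabla_{\xi_k}\varphi\right]
=\frac1{\eta_k}\sum_{i,j}\E\left[\partial_{[\xi_k]_{i,j}}\partial_{p_i}\partial_{p_j}\varphi\right]
=\E\left[(\xi_k-B_k):\nabla_p^2\varphi\right].
\]
Since~$A-\xi(\theta)+\sum_kf_k(\xi_k-B_k)=A-B$, the last three terms of~\eqref{eq:generator} have total expectation~$\E[(A-B):\nabla_p^2\varphi]$. By the first rule again, the transport term has expectation~$\pi^{-1}\operatorname{div}_\theta(\pi\,\E[\nabla_p\varphi])$, whose integral against~$\pi(\theta)\,d\theta$ is zero. Integrating in~$\theta$ proves~\eqref{eq:identity}.
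\end{proof}

\begin{remark}
The conclusion can also be expressed with trajectories. If a probability measure is invariant in the above sense, and the drift and diffusion matrix are integrable with respect to it, then on each finite time interval the martingale problem has a solution with this law at every time; see Theorem~2.5 in~\cite{Trevisan}. Under Assumption~\ref{ass:span}, this applies as soon as~$\nabla\log\pi$ and the~$f_k$ are in~$L^1(\pi)$. We do not use this fact below.
\end{remark}

\subsection{Comparison with earlier proofs}
\label{sec:comparison}

\paragraph{Symmetric and antisymmetric parts.}
The method of~\cite{LSS,SS} adds and subtracts the drift~$Ap$ in order to split the generator into three operators. It computes the adjoints of the derivatives in~$\theta$, $p$ and~$\xi$, and then shows that one operator is symmetric and the other two are antisymmetric. In~\cite{SS}, this is carried out for constant~$A$, and the theorem is obtained by analogy. The method thus determines the whole adjoint of~$\cL$, although invariance only concerns its value on constants. The proof above needs no auxiliary drift, no adjoint, no identity on pairs of test functions, and no preliminary special case.

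\paragraph{The general recipe.}
To apply Theorem~1 of~\cite{MCF} to eAdL, one has to find a suitable antisymmetric matrix field of size~$2d+(K+1)d^2$, compute its divergence, and check that the resulting drift is that of~\eqref{eq:eAdL}. The cited theorem then supplies the Fokker--Planck computation. None of these steps is needed here.

\paragraph{Direct substitution.}
The closest argument is the Fokker--Planck verification for AdL in~\cite{JL,Ding,LS}. It can be extended to eAdL, and our proof is a weak form of it with the integrations by parts run in the opposite direction. Substitution puts all derivatives on the density, which raises the degree of the coefficients and produces a cubic polynomial in~$(p,\xi)$ that must vanish. The rules~\eqref{eq:rules} lower the degree, and leave only the linear cancellation of~$\xi(\theta)$. That verification is already short, so the gain over it is smaller than over the two other methods.

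\section{Mini-batching bias for a general covariance matrix}
\label{sec:bias}

We now drop Assumption~\ref{ass:span}. Section~\ref{sec:common} puts the kinetic dynamics of~\cite{SS} in a common form. We read the projection error off~\eqref{eq:identity} in Section~\ref{sec:projection}, and bound its prefactor in Section~\ref{sec:prefactor}.

\subsection{A common formulation of the dynamics}
\label{sec:common}

Let~$A$ be given by~\eqref{eq:A}, with~$\Gamma$ symmetric positive definite and~$\Sigma,f_0,\dots,f_K\in L^2(\pi)$. Matrices carry the Frobenius norm. Fix a vector space~$\cM$ of symmetric matrices. In~\eqref{eq:eAdL}, take~$\xi_k\in\cM$, replace~$pp^T-\Id$ by its orthogonal projection onto~$\cM$, and set
\[
\xi(\theta)=\Gamma+\sum_{k=0}^Kf_k(\theta)\xi_k,
\qquad
\mathscr S=\left\{\sum_{k=0}^Kf_kS_k\ \middle|\ S_0,\dots,S_K\in\cM\right\}.
\]
Standard Langevin dynamics corresponds to~$\cM=\{0\}$. The scalar, diagonal and full versions of AdL and eAdL correspond to multiples of~$\Id$ (with~$\eta_k$ rescaled), diagonal matrices and all symmetric matrices. In the adaptive cases, the offset~$\Gamma$ is only a translation of the~$\xi_k$ when~$\Gamma\in\mathscr S$, a condition implicit in~\cite{SS}. An antisymmetric part in the initial matrices stays constant and can be added to the offset. It changes nothing below, since its contraction with a Hessian is zero.

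The generator, now denoted by~$\cL_\Sigma$, is still~\eqref{eq:generator}, with~$\nabla_{\xi_k}$ the gradient in~$\cM$. For~$S=\sum_kf_kS_k\in\mathscr S$, let~$\cL_S$ be the same operator with~$S$ in place of~$\Sigma$. Let~$\mu_S$ be the product of~$\pi$, $\tau$ and the Gaussian laws on~$\cM$ with means~$\alpha S_k$ and variance~$1/\eta_k$ in each direction. The mean friction under~$\mu_S$ is~$\Gamma+\alpha S$. The proof of Theorem~\ref{thm:main}, with orthonormal coordinates on~$\cM$ in place of matrix entries, therefore gives
\begin{equation}
\label{eq:identityS}
\int\cL_\Sigma\varphi\,d\mu_S=\alpha\int(\Sigma-S):\nabla_p^2\varphi\,d\mu_S,
\qquad
\int\cL_S\varphi\,d\mu_S=0.
\end{equation}
We write~$\langle\cdot,\cdot\rangle$ and~$\|\cdot\|$ for the scalar product and norm of~$L^2(\mu_S)$, and~$L^2_0$ for functions with mean zero.

\subsection{Bias and projection error}
\label{sec:projection}

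\begin{proposition}
\label{prop:bias}
Let~$\mu$ be any invariant probability measure of~$\cL_\Sigma$. For~$S\in\mathscr S$, set~$g_S=(\Sigma-S):(pp^T-\Id)$. Then, for every test function~$\varphi$,
\begin{equation}
\label{eq:bias}
\int\cL_\Sigma\varphi\,d\mu-\int\cL_\Sigma\varphi\,d\mu_S=-\alpha\langle g_S,\varphi\rangle,
\qquad
\|g_S\|=\sqrt2\,\|\Sigma-S\|_{L^2(\pi)}.
\end{equation}
If moreover the generator~$\cL_S$ has a bounded inverse on~$L^2_0(\mu_S)$, there is~$h_S\in L^2_0(\mu_S)$ such that, for every test function~$\varphi$,
\begin{equation}
\label{eq:correction}
-\langle g_S,\varphi\rangle=\langle h_S,\cL_S\varphi\rangle,
\qquad
\|h_S\|\leq\sqrt2\,\|\cL_S^{-1}\|\,\|\Sigma-S\|_{L^2(\pi)}.
\end{equation}
\end{proposition}

The equality in~\eqref{eq:correction} is the linearized stationarity equation for~$(1+\alpha h_S)\mu_S$. Thus~$h_S$ is the correction function by which the leading bias is measured in~\cite{SS}. Choosing for~$S$ the orthogonal projection of~$\Sigma$ onto~$\mathscr S$ gives~\eqref{eq:projection}. This recovers Proposition~4 of~\cite{SS} (in the form derived in its proof), Lemma~2 there, and their scalar, diagonal and extended variants, under the same invertibility hypothesis. The factor~$\sqrt{d(d+1)}$ in the proof of that lemma becomes~$\sqrt2$.

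\begin{proof}
The integral against~$\mu$ vanishes. The one against~$\mu_S$ equals~$\alpha\langle g_S,\varphi\rangle$ by~\eqref{eq:identityS} and~\eqref{eq:rules}. If~$M$ is symmetric with eigenvalues~$\lambda_i$, then~$M:(pp^T-\Id)$ has under~$\tau$ the law of~$\sum_i\lambda_i(p_i^2-1)$, which is centered with variance~$2|M|^2$. Hence~$g_S$ is centered and has the stated norm. Finally, take~$h_S=-(\cL_S^{-1})^*g_S$.
\end{proof}

\subsection{An explicit prefactor}
\label{sec:prefactor}

The norm of~$\cL_S^{-1}$ accounts for all observables, including those of the auxiliary variables~$\xi_k$. For observables of~$(\theta,p)$, it can be replaced by an explicit constant.

\begin{assumption}
\label{ass:poincare}
The function~$V=-\log\pi$ is smooth, and the~$f_k$ are bounded. There are~$R\geq0$ and~$\gamma,\kappa>0$ such that~$\nabla^2V\geq-R\,\Id$, $\Gamma+\alpha S\geq\gamma\Id$, and~$\kappa\operatorname{Var}_\pi(u)\leq\|\nabla u\|_{L^2(\pi)}^2$ for all~$u\in C_c^\infty(\R^d)$.
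\end{assumption}

For fixed bounded~$S$, the condition on~$\Gamma+\alpha S$ holds when~$\alpha$ is small, and for all~$\alpha$ if~$S\geq0$. Define the finite constants
\[
m^2=\sup_{\theta\in\R^d}\,\sup_{|v|=1}\E\left|\xi(\theta)^Tv\right|^2,
\qquad
C=\frac1\gamma\left(3+\frac{2R+m^2}{\kappa}\right)^{1/2},
\]
where the expectation is over the~$\xi_k$ under~$\mu_S$. Let~$D$ be the domain of the closure in~$L^2(\mu_S)$ of~$\cL_S$ acting on test functions (see Appendix~\ref{app:domain}).

\begin{proposition}
\label{prop:explicit}
Under Assumption~\ref{ass:poincare}, if~$\Phi\in D$ and~$\cL_S\Phi$ depends only on~$(\theta,p)$, then
\begin{equation}
\label{eq:explicit}
|\langle g_S,\Phi\rangle|\leq\sqrt2\,C\,\|\Sigma-S\|_{L^2(\pi)}\,\|\cL_S\Phi\|.
\end{equation}
\end{proposition}

For standard Langevin dynamics, $S=0$ and there are no variables~$\xi_k$, so~\eqref{eq:explicit} holds for every test function. The linear form~$\cL_S\varphi\mapsto-\langle g_S,\varphi\rangle$ is then well defined and bounded on a subspace of~$L^2_0(\mu_S)$. The Riesz theorem provides a correction function with~$\|h_S\|\leq\sqrt2\,C\|\Sigma\|_{L^2(\pi)}$, without any invertibility hypothesis. This is the bound obtained from hypocoercivity in Section~2.4.3 of~\cite{SS}.

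For the adaptive dynamics, suppose that~$\cL_S$ is invertible as in Proposition~\ref{prop:bias}. Taking~$\Phi=\cL_S^{-1}\phi$ for centered functions~$\phi(\theta,p)$ shows that the average of~$h_S$ over the~$\xi_k$ has norm at most~$\sqrt2\,C\|\Sigma-S\|_{L^2(\pi)}$, however large~$\|\cL_S^{-1}\|$ may be.

The proof subtracts from~$\Phi$ the function~$p\cdot\nabla u$, where~$u$ approximately solves an overdamped Poisson equation. This corrector is the basic device of $L^2$ hypocoercivity; see~\cite{Herau,DMS,BFLS,BLW}, and~\cite{YWZ} for recent bounds on the Langevin Poisson equation. Bounding a response by a fluctuation is also the theme of~\cite{DS}. The observation here is that the corrector works unchanged for every adaptive friction, because the feedback term vanishes on it and it is orthogonal to~$g_S$.

\begin{proof}
For a test function~$\psi$, the second equality of~\eqref{eq:identityS} applied to~$\psi^2$ gives
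\begin{equation}
\label{eq:energy}
\gamma\|\nabla_p\psi\|^2\leq\int\nabla_p\psi\cdot(\Gamma+\alpha S)\nabla_p\psi\,d\mu_S=-\langle\psi,\cL_S\psi\rangle.
\end{equation}
The Gaussian Poincar\'e inequality~$\operatorname{Var}_\tau(\psi)\leq\int|\nabla_p\psi|^2\,d\tau$ (see Section~4.1 in~\cite{BGL}) gives
\begin{equation}
\label{eq:dual}
|\langle r,\psi\rangle|\leq\|r\|\,\|\nabla_p\psi\|
\qquad\text{whenever}\quad\int r\,\tau(dp)=0.
\end{equation}
Both inequalities extend to~$\psi\in D$, and~$p\cdot\nabla u\in D$ for~$u\in C_c^\infty(\R^d)$; see Appendix~\ref{app:domain}. With~$\Lovd=\Delta-\nabla V\cdot\nabla$, formula~\eqref{eq:generator} shows that
\[
\cL_S(p\cdot\nabla u)=\Lovd u+r_u,
\qquad
r_u=\nabla^2u:(pp^T-\Id)-(\xi(\theta)p)\cdot\nabla u.
\]
The two terms of~$r_u$ are centered in~$p$ and have opposite parities. By~\eqref{eq:elliptic} in Appendix~\ref{app:overdamped},
\[
\|r_u\|^2=2\|\nabla^2u\|^2+\|\xi(\theta)^T\nabla u\|^2\leq c^2\|\Lovd u\|^2,
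\qquad c^2=2+\frac{2R+m^2}{\kappa}.
\]

Set~$\phi=-\cL_S\Phi$ and~$\overline\phi(\theta)=\int\phi(\theta,p)\,\tau(dp)$. Then~$\overline\phi\in L^2_0(\pi)$ by~\eqref{eq:identityS}. By Appendix~\ref{app:overdamped}, there are~$u_j\in C_c^\infty(\R^d)$ such that~$e_j=\overline\phi+\Lovd u_j$ tends to zero in~$L^2(\pi)$. The functions~$\psi_j=\Phi-p\cdot\nabla u_j$ are bounded in~$L^2(\mu_S)$ by~\eqref{eq:elliptic}, and satisfy~$-\cL_S\psi_j=(\phi-\overline\phi+r_{u_j})+e_j$. Hence, by~\eqref{eq:energy} and~\eqref{eq:dual},
\[
\gamma\|\nabla_p\psi_j\|^2\leq\left(\|\phi-\overline\phi\|+c\|\Lovd u_j\|\right)\|\nabla_p\psi_j\|+\|e_j\|\,\|\psi_j\|.
\]
The last term tends to zero. Since~$\overline\phi$ and~$\phi-\overline\phi$ are orthogonal,
\[
\limsup_{j\to\infty}\|\nabla_p\psi_j\|
\leq\frac{\|\phi-\overline\phi\|+c\|\overline\phi\|}{\gamma}
\leq\frac{\sqrt{1+c^2}}{\gamma}\,\|\phi\|=C\|\phi\|.
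\]
Finally, $g_S$ is even in~$p$ and~$p\cdot\nabla u_j$ is odd, so that~$\langle g_S,\Phi\rangle=\langle g_S,\psi_j\rangle$. Inequality~\eqref{eq:dual} with~$r=g_S$ and the value of~$\|g_S\|$ in~\eqref{eq:bias} give~\eqref{eq:explicit}.
\end{proof}

\section{Discussion and perspectives}
\label{sec:discussion}

The consistency of eAdL and the appearance of a projection error in its bias are two readings of the identity~\eqref{eq:identity}: under a Gaussian law for the friction, only the difference between the noise matrix and the mean friction obstructs invariance.

All our statements concern the continuous time dynamics. The Taylor expansions which relate it to the numerical schemes, and the resulting time step errors, are a separate part of~\cite{SS} that we have not simplified. As in that work, the exact formula~\eqref{eq:bias} applies to observables in the range of the generator, and the other bounds concern the first order correction. We prove neither ergodicity of the adaptive dynamics nor invertibility of its generator. These properties, together with estimates on the remainder, would turn Proposition~\ref{prop:explicit} into a bound on the full bias of posterior averages.

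\appendix

\section{Technical estimates for Proposition~\ref{prop:explicit}}

We check here the standard facts used in Section~\ref{sec:prefactor}, under Assumption~\ref{ass:poincare}. Let~$\chi_N=\chi(\cdot/N)$, where~$\chi$ is a smooth compactly supported function equal to~$1$ near the origin.

\subsection{Domain of the generator}
\label{app:domain}

On test functions, $\cL_S$ is densely defined and dissipative by~\eqref{eq:energy}, hence closable. If test functions~$\psi_j$ converge to~$\psi\in D$ in the graph norm, then~\eqref{eq:energy} applied to their differences shows that~$\nabla_p\psi_j$ converges in~$L^2(\mu_S)$, necessarily to~$\nabla_p\psi$. Thus~\eqref{eq:energy}, \eqref{eq:dual} and the equality~$\int\cL_S\psi\,d\mu_S=0$ hold on~$D$.

For~$\theta$ in the support of~$u\in C_c^\infty(\R^d)$, the coefficients of~$\cL_S$ are bounded by a polynomial in~$(p,\xi_0,\dots,\xi_K)$. By dominated convergence, $\chi_N(p,\xi_0,\dots,\xi_K)\,p\cdot\nabla u$ converges to~$p\cdot\nabla u$ in the graph norm.

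\subsection{The overdamped operator}
\label{app:overdamped}

For~$u\in C_c^\infty(\R^d)$, with norms in~$L^2(\pi)$,
\begin{equation}
\label{eq:elliptic}
\kappa\|\nabla u\|^2\leq\|\Lovd u\|^2,
\qquad
\|\nabla^2u\|^2\leq\|\Lovd u\|^2+R\|\nabla u\|^2.
\end{equation}
The first inequality follows from~$\|\nabla u\|^2=-\langle\Lovd u,u-\int u\,d\pi\rangle\leq\kappa^{-1/2}\|\Lovd u\|\,\|\nabla u\|$. For the second, the relation~$\nabla\Lovd u=\Lovd\nabla u-\nabla^2V\,\nabla u$ gives Bochner's formula
\[
\|\Lovd u\|^2=-\langle\nabla\Lovd u,\nabla u\rangle=\|\nabla^2u\|^2+\int\nabla u\cdot\nabla^2V\,\nabla u\,d\pi.
\]

Moreover, $\Lovd C_c^\infty(\R^d)$ is dense in~$L^2_0(\pi)$. Indeed, a function~$v\in L^2(\pi)$ orthogonal to this space solves~$\Lovd v=0$ in the sense of distributions, and is smooth by elliptic regularity. Testing the equation against~$\chi_N^2v$ gives~$\|\nabla(\chi_Nv)\|^2=\|v\nabla\chi_N\|^2$, which tends to zero. Hence~$v$ is constant.

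\end{document}
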